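# Outlier recognition in normal unary default theories: a short proof of the tractability frontier

Claude

*Autonomous unpublished manuscript*

**Abstract.** An outlier in a default theory is a set of observations that makes other observations, its witness, contradict the theory's expectations. Angiulli, Ben-Eliyahu-Zohary and Palopoli proved that, on propositional normal unary theories with consistent observations, strong outliers can be recognized in polynomial time when the strongly connected components of the dependency graph have bounded size. They also proved that the problem becomes NP-complete if either strongness or the bound is dropped. We give a short, self-contained proof of this theorem. Their Incremental Lemma is replaced by a replay argument of a few lines, and their two hardness proofs by a single reduction. The polynomial entailment test, which their proof takes from the literature, is proved here as well. We also recover their time bound for enumerating strong outliers of bounded size, and their frontier for witness recognition and outlier existence on unary theories.

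## 1. Introduction

Suppose that an agent expects servers under maintenance to be silent, and reads in a log that some server is under maintenance and is answering requests. Without the second entry, the agent would have predicted its opposite. Without both entries, it would have predicted nothing. The first entry is then called an *outlier*, and the second its *witness*.

Angiulli et al. (2008) formalized this notion in the default logic of Reiter (1980) and studied three problems:

- *Outlier-Witness Recognition*,
- *Outlier Recognition*, and
- *Outlier Existence*.

The last two remain NP-complete on normal unary (NU) theories (Angiulli et al., 2010). Angiulli et al. (2011), cited below as [ABP], then considered two restrictions. One is a stricter notion of outlier, called *strong*. The other is a bound on the *tightness*, the size of the largest strongly connected component of the dependency graph. Their main result is that the two restrictions together make recognition tractable, while neither suffices alone.

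**Theorem 1.1** ([ABP], Theorems 5.2, 5.8, 5.9 and Section 7). *Consider propositional NU default theories with a consistent set of observations. Let $n$ denote the size of a theory and $c$ its tightness.*

1. *Strong Outlier Recognition can be decided in time $O(2^c n^3)$, and so is in P for bounded $c$. The strong outliers of size at most $k$ can be listed in time $O(2^c n^{k+3})$.*
2. *Outlier Recognition is NP-complete, even for $c=1$.*
3. *Strong Outlier Recognition is NP-complete when $c$ is unbounded.*

*The same holds for dual normal unary theories.*

In [ABP], part 1 rests on the Incremental Lemma. That lemma is proved by separate inductions for brave and skeptical reasoning, using default proofs, semi-monotonicity and two characterizations of extensions. Part 1 also uses the entailment algorithms of Kautz and Selman (1991) and Ben-Eliyahu-Zohary (2002). Parts 2 and 3 use a lemma on CNF evaluation, followed by two different reductions.

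Our proof works throughout with one process: apply defaults one at a time until none can add anything. Replaying part of this process shows that entailment is local. Locality confines a minimal strong witness to one component. Running the process while avoiding a growing set of literals decides entailment. For hardness, one instance serves both parts, with one family of rules added for part 3. The only outside fact needed for Theorem 1.1 is the NP-completeness of 3SAT.

Several ideas come from earlier work. The process view of extensions appears in Kautz and Selman (1991) and Antoniou and Sperschneider (1994). Locality is an elementary case of the splitting of default theories (Cholewiński, 1995; Turner, 1996). Deciding entailment by successively discarding positive letters goes back to Kautz and Selman. Confining a witness to a component, and encoding an assignment in a witness that is forced to contain all clause letters, are ideas of [ABP]. The contribution here is the shorter argument.

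Section 2 gives the definitions, and Section 3 proves the lemmas on locality and entailment. Sections 4, 5 and 6 treat the three problems in turn, and Section 7 treats enumeration. Sections 8 and 9 contain a discussion and conclusions. The proof of Theorem 1.1 does not use Sections 4 and 6.

## 2. Preliminaries

### 2.1. Default logic

#### 2.1.1. Syntax

A *normal mixed unary* (NMU) theory is a pair $(D,W)$. Here $W$ is a finite set of literals, the *observations*, which as in [ABP] is always assumed consistent. The set $D$ consists of finitely many defaults $\frac{p\,:\,q}{q}$, where $q$ is a literal and $p$ is a literal or is absent. We call such a default a *rule* and write it $p\to q$, with $p=\top$ for an absent prerequisite. We identify $\neg\neg q$ with $q$.

The theory is *normal unary* (NU) if no prerequisite is a negative literal, and *dual normal unary* (DNU) if none is a positive literal. Reversing the sign of every literal exchanges the two classes, so it suffices to treat NU theories.

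The *dependency graph* has the letters of the theory as vertices. Each rule $p\to q$ with $p\neq\top$ gives an arc from the letter of $p$ to the letter of $q$. The *tightness* is the largest size of a strongly connected component (SCC). Theories whose tightness is bounded by a fixed constant are called *quasi-acyclic*.

For a set $E$ of literals and a set $U$ of letters, $E|_U$ denotes the set of literals of $E$ whose letter is in $U$.

#### 2.1.2. Semantics

Say that $p$ *holds* in $X$ if $p=\top$ or $p\in X$, and write $X^*$ for the logical closure of $X$. A set $\mathcal E$ is an *extension* of $(D,W)$ if $\mathcal E=\bigcup_i X_i$, where $X_0=W$ and

$$X_{i+1}=X_i^*\cup\{\,q \mid (p\to q)\in D,\ p\text{ holds in }X_i,\ \neg q\notin\mathcal E\,\}.$$

We write $(D,W)\models q$ if every extension contains $q$.

A *state* is a consistent set of literals. A rule $p\to q$ is *open* in a state $E$ if $p$ holds in $E$ and neither $q$ nor $\neg q$ belongs to $E$. *Firing* an open rule adds $q$ to the state. A *run* from $W$ is a sequence of firings that starts in state $W$. It is *complete* if no rule is open in its last state, which is then called an *outcome*. Each firing decides a new letter, so every run can be completed.

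The next lemma is standard. We include its proof for completeness.

**Lemma 2.1.** *The extensions of an NMU theory $(D,W)$ are the logical closures of the outcomes from $W$.*

**Proof.** Let $E$ be an outcome and put $\mathcal E=E^*$. The literals in $\mathcal E$ are exactly those of $E$. If the prerequisite of a rule $p\to q$ holds in $E$ and $\neg q\notin E$, then $q\in E$, since the rule is not open. So $X_i\subseteq\mathcal E$ by induction. Also by induction, the literal added by the $i$th firing lies in $X_i$. Hence $\bigcup_iX_i=\mathcal E$.

Conversely, let $\mathcal E$ be an extension. It is logically closed. It is also consistent, since otherwise no rule would contribute to any $X_i$, giving $\mathcal E=W^*$. Starting from $W$, fire rules with consequent in $\mathcal E$ for as long as possible, and let $E\subseteq\mathcal E$ be the state reached.

If the prerequisite of a rule $p\to q$ holds in $E$ and $\neg q\notin\mathcal E$, then $q\in\mathcal E$, and so $q\in E$ because the run has stopped. This implication gives $X_i\subseteq E^*$ by induction, whence $\mathcal E=E^*$. The same implication then shows that no rule is open in $E$. ∎

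Thus a literal is entailed exactly when it belongs to every outcome. In particular,

$$\text{if some run from $W$ adds the literal $s$, then } (D,W)\not\models\neg s. \tag{1}$$

### 2.2. Outliers in default logic

Write $W_S=W\setminus S$ and $W_{S,L}=W\setminus(S\cup L)$.

**Definition 2.2** (Angiulli et al., 2008; [ABP]). Let $L\subseteq W$. A nonempty set $S\subseteq W_L$ is a *witness* for $L$ if

1. $(D,W_S)\models\neg s$ for every $s\in S$, and
2. $(D,W_{S,L})\not\models\neg s$ for some $s\in S$.

It is a *strong witness* if, moreover, the non-entailment in Condition 2 holds for every $s\in S$. The set $L$ is a *(strong) outlier* if it has a (strong) witness.

### 2.3. Outlier detection problems

Each problem takes a theory as input, and each has a general and a strong version.

- *Outlier-Witness Recognition*: given $L$ and $S$, is $S$ a witness for $L$?
- *Outlier Recognition*: given $L$, is $L$ an outlier?
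- *Outlier Existence*: given a positive integer $k$, is there an outlier of size at most $k$?

Table 1 lists the classifications proved below for NU theories.

| Problem | Outlier type | NU | Quasi-acyclic NU |
|---|---|---|---|
| Outlier-Witness Recognition | general or strong | P | P |
| Outlier Recognition | general | NP-complete | **NP-complete** |
| Outlier Recognition | strong | **NP-complete** | **P** |
| Outlier Existence | general or strong | NP-complete | NP-complete |

*Table 1. The entries in bold are those of Theorem 1.1.*

## 3. Two properties of NMU and NU theories

### 3.1. Entailment is local

Call a set of letters *closed* if it contains the predecessors of all its members in the dependency graph.

**Lemma 3.1.** *Let $(D,W)$ and $(D,W')$ be NMU theories, and let $U$ be a closed set with $W|_U=W'|_U$. Then the two theories entail the same literals over $U$.*

**Proof.** Call a rule a $U$-rule if the letter of its consequent is in $U$. Whether a $U$-rule is open in a state $E$ depends only on $E|_U$, and firing other rules does not change $E|_U$.

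Take a complete run from $W$, with outcome $E$, and replay just its $U$-rules from $W'$, in the same order. Each is open when its turn comes, and the state reached agrees with $E$ on $U$. No $U$-rule is open in that state, and firing other rules cannot open one. So completing the run gives an outcome from $W'$ that agrees with $E$ on $U$. The same argument applies with $W$ and $W'$ exchanged. ∎

### 3.2. Entailment in NU theories

**Lemma 3.2** (Kautz and Selman, 1991; Ben-Eliyahu-Zohary, 2002). *For an NU theory of size $n$ and a literal $q$, whether $(D,W)\models q$ can be decided in time $O(n^2)$.*

**Proof.** We search for an outcome that omits $q$, keeping a set $B$ of banned items. Initially $B=\{q\}$.

1. If some member of $B$ holds in $W$, answer "entailed".
2. Starting from $W$, fire rules with a positive consequent outside $B$ for as long as possible. Then do the same with negative consequents outside $B$. Call the resulting state $E$.
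3. If no rule is open in $E$, answer "not entailed".
4. Choose a rule $p\to r$ that is open in $E$, add $p$ to $B$, and return to step 1.

The state $E$ has two properties.

(a) *Every rule open in $E$ has its consequent in $B$.* Indeed, the second phase of step 2 adds only negative literals. These are not prerequisites, so that phase opens no rule.

(b) *If an outcome $F$ is disjoint from $B$, then every positive literal of $F$ is in $E$.* We show, by induction along the run producing $F$, that each such literal is present when the first phase ends. Suppose that this run adds a positive literal $x$ by the rule $u\to x$. Then $u$ holds at the end of the first phase, by induction. Moreover $x\notin B$ and $\neg x\notin W$. The first phase adds no negative literal, so it cannot end without $x$.

We claim the following invariant: *no member of $B$ holds in an outcome that omits $q$.* This is true initially. Let $F$ be such an outcome, and suppose that the item $p$ about to be banned in step 4 holds in $F$. By (a), $r\in B$, so $r\notin F$. Since $p\to r$ is not open in $F$, we have $\neg r\in F$.

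Neither $r$ nor $\neg r$ is in $E$. In particular $\neg r\notin W$, so $\neg r$ entered $F$ through some rule $p'\to\neg r$. By (b), $p'$ holds in $E$, so this rule is open in $E$. Then (a) gives $\neg r\in B$, which contradicts $\neg r\in F$. This proves the invariant.

An answer in step 1 is correct by the invariant. If step 2 is reached, no member of $B$ holds in $E$. So an answer in step 3 is correct, and step 4 strictly enlarges $B$. There are thus $O(n)$ rounds. Each takes linear time, since the first phase is a graph search and the rest consists of scans of $D$. ∎

## 4. The frontier for Outlier-Witness Recognition

**Theorem 4.1.** *General and Strong Outlier-Witness Recognition are in P on NU theories, and are co-NP-hard on NMU theories of tightness 1.*

**Proof.** (Membership) Definition 2.2 calls for at most $2|S|$ applications of Lemma 3.2.

(Hardness) We adapt the entailment reduction of [ABP, Theorem 3.1]. Let $\Phi$ be a 3CNF formula with clauses $C_1,\dots,C_m$. Using new letters $g,s,a_1,\dots,a_m$, put $W=\{g,s\}$, $L=\{g\}$ and $S=\{s\}$. Take the rules

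$$g\to t,\qquad t\to a_j\ \ (t\in C_j),\qquad g\to\neg a_j,\qquad \neg a_j\to\neg s,$$

where $t$ ranges over the literals on the variables of $\Phi$. The tightness is 1. Since $S$ is a singleton, the two notions of witness coincide.

No rule is open in $W_{S,L}=\emptyset$, so Condition 2 holds. An outcome from $W_S=\{g\}$ omits $\neg s$ exactly when it contains every $a_j$. Such an outcome contains a literal of each clause, so $\Phi$ is satisfiable. Conversely, a satisfying assignment gives such an outcome: add its literals first and then all the $a_j$. Hence Condition 1 holds if and only if $\Phi$ is unsatisfiable. ∎

## 5. The frontier for Outlier Recognition

### 5.1. Strong outliers in quasi-acyclic theories

**Lemma 5.1.** *In an NMU theory, the letters of an inclusion-minimal strong witness for $L$ lie in a single SCC.*

**Proof.** Let $S$ be such a witness and let $s\in S$. Let $U$ be the closed set of all letters from which the letter of $s$ is reachable, itself included. Put $S'=S|_U$, which contains $s$.

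The sets $W_S$ and $W_{S'}$ agree on $U$, and so do $W_{S,L}$ and $W_{S',L}$. By Lemma 3.1, both conditions carry over to each member of $S'$, so $S'$ is a strong witness. Minimality gives $S'=S$. Thus every letter of $S$ reaches the letter of $s$, and $s\in S$ was arbitrary. ∎

**Theorem 5.2.** *Strong Outlier Recognition on NU theories of size $n$ and tightness $c$ can be decided in time $O(2^cn^3)$.*

**Proof.** For each SCC $K$ and each nonempty $S\subseteq(W_L)|_K$, test whether $S$ is a strong witness for $L$. By Lemma 5.1, some test succeeds exactly when $L$ is a strong outlier. Since $W$ is consistent, $(W_L)|_K$ has at most $|K|$ members. The number of entailment queries is therefore at most

$$\sum_K 2^{|K|}\cdot 2|K|\le 2^{c+1}n,$$

and each costs $O(n^2)$ by Lemma 3.2. ∎

### 5.2. One reduction for both intractable cases

**Theorem 5.3.** *Outlier Recognition on NU theories of tightness 1, and Strong Outlier Recognition on arbitrary NU theories, are NP-complete.*

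**Proof.** (Membership) Guess $S$ and check it with Lemma 3.2.

(Hardness) Let $\Phi$ be a 3CNF formula with clauses $C_1,\dots,C_m$. Below, $x$ ranges over its variables and $t$ over the literals on these variables. Introduce letters $y_t$, $a_j$, $z$ and $l$, and put

$$W=\{\neg l,\ z,\ a_1,\dots,a_m\}\cup\{\neg y_t\mid t\text{ a literal}\},\qquad L=\{\neg l\}.$$

Let $D_1$ consist of the rules

$$
\begin{array}{lll}
\top\to y_t, & y_x\to\neg y_{\neg x}, & \\
y_t\to\neg a_j\ \ (t\in C_j),\quad & a_j\to z, & \\
\top\to\neg z, & \top\to l, & l\to z,
\end{array}
$$

and let

$$D_2=D_1\cup\{\,z\to s\mid s\in W_L,\ s\ne z\,\}.$$

Both theories are NU and can be built in polynomial time. Every arc of $D_1$ goes forward when the letters are grouped in the order $y_x,\ y_{\neg x},\ a_j,\ l,\ z$. So $(D_1,W)$ has tightness 1.

We show that $\Phi$ is satisfiable if and only if $L$ is an outlier in $(D_1,W)$, and also if and only if $L$ is a strong outlier in $(D_2,W)$. The argument covers both theories except where one is named.

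(Only If part) Let $T$ be the set of literals made true by a satisfying assignment, and put

$$S=\{z,a_1,\dots,a_m\}\cup\{\neg y_t\mid t\in T\}.$$

No run from $W_S$ adds a member of $S$. To see this, consider the first firing that would do so. Its prerequisite is either $z$ or some $a_j$, which is in $S$ and so is still absent, or it is $l$ or some $y_x$ with $x\notin T$, whose negation is in $W_S$. Both cases are impossible.

The prerequisite-free rules therefore put $\neg z$ and all $y_t$ with $t\in T$ into every outcome. Each clause meets $T$, so every outcome also contains every $\neg a_j$. This is Condition 1.

From $W_{S,L}$ we can fire $\top\to l$ and then $l\to z$. By (1), $S$ is a witness in $(D_1,W)$. In $D_2$ we can go on to fire $z\to s$ for every other $s\in S$. By (1), $S$ is a strong witness in $(D_2,W)$.

(If part) Let $S$ be a witness for $L$ in either theory. By Condition 1 and (1), *no run from $W_S$ adds a member of $S$.* Put $T=\{t\mid\neg y_t\in S\}$. We deduce four facts in turn.

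- *$z\in S$.* In $D_1$, the letters other than $l$ and $z$ form a closed set on which $W_S$ and $W_{S,L}$ agree. If $z\notin S$, this set contains all letters of $S$, and Conditions 1 and 2 contradict Lemma 3.1. In $D_2$, if $z\notin S$, then $z\to s$ is open in $W_S$ for any $s\in S$.
- *Every $a_j$ is in $S$.* Otherwise $a_j\to z$ is open in $W_S$.
- *$T$ is consistent.* If it contained both $x$ and $\neg x$, we could fire $\top\to y_x$ and then $y_x\to\neg y_{\neg x}$, adding a member of $S$.
- *$T$ meets every clause $C_j$.* Take any outcome from $W_S$. By Condition 1 it contains $\neg a_j$, and hence contains $y_t$ for some $t\in C_j$. Then $\neg y_t\notin W_S$, so $t\in T$.

Any assignment extending $T$ satisfies $\Phi$. ∎

## 6. The frontier for Outlier Existence

**Theorem 6.1.** *General and Strong Outlier Existence are NP-complete on NU theories, even of tightness 1.*

**Proof.** (Membership) Guess $L$ and $S$ and check them with Lemma 3.2.

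(Hardness) We modify the reduction of [ABP, Theorem 6.2] so that it covers both notions of outlier. Hitting Set is NP-complete (Garey and Johnson, 1979). It asks, for a nonempty family $\mathcal C$ of subsets of a finite set $V$, whether some $H\subseteq V$ with $|H|\le k$ meets every member of $\mathcal C$.

Use a letter for each $v\in V$, a letter for each $e\in\mathcal C$, and a letter $s$. Put $W=\{s\}\cup\{\neg v\mid v\in V\}$ and take the rules

$$\top\to v,\qquad\top\to\neg v,\qquad v\to\neg e\ \ (v\in e),\qquad\top\to e,\qquad e\to\neg s.$$

The tightness is 1. By (1) and the rule $\top\to\neg v$, no witness contains $\neg v$. The only candidate is thus $S=\{s\}$, for which the two notions coincide. It satisfies Condition 1, since every outcome from $W_S$ contains all the letters $e$ and hence $\neg s$.

Let $L=\{\neg v\mid v\in H\}$. An outcome from $W_{S,L}$ omits $\neg s$ exactly when it contains every $\neg e$. Such an outcome contains a member of each $e$, necessarily from $H$. Conversely, if $H$ meets every $e$, we obtain such an outcome by adding the letters of $H$ first and then every $\neg e$. So $L$ is an outlier if and only if $H$ is a hitting set. ∎

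## 7. Enumerating strong outliers

**Corollary 7.1.** *In an NU theory of size $n$ and tightness $c$, all strong outliers of size at most $k$ can be listed in time $O(2^cn^{k+3})$.*

**Proof.** Apply Theorem 5.2 to each of the $O(n^k)$ subsets of $W$ of size at most $k$. ∎

Theorem 5.2, Theorem 5.3 and Corollary 7.1 together prove Theorem 1.1.

The enumeration algorithm printed in [ABP] draws $L$ only from components that come no later than that of the witness. We omit this restriction because it can lose non-minimal outliers. For example, take $D=\{a\to\neg b\}$ and $W=\{a,b,d\}$, with components ordered $\{a\},\{b\},\{d\}$. Then $\{a,d\}$ is a strong outlier whose only witness is $\{b\}$.

## 8. A discussion of the frontier

Strongness is used at one point of the tractability proof. In Lemma 5.1, it ensures that Condition 2 survives when $S$ is cut down to $S|_U$. For a general witness, the cut may discard the only literal that satisfies Condition 2.

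The reduction shows what then goes wrong. In $(D_1,W)$, only $z$ can satisfy Condition 2, and putting $z$ in the witness forces all clause letters into it. In $(D_2,W)$, the added rules let every member of the witness satisfy Condition 2, but they create a large component. Lemma 5.1 says that a large minimal strong witness always requires such a component.

Lemma 3.1 also accounts for much of the saving in length. The Incremental Lemma of [ABP] says that consequences persist when observations that do not influence them are added. Shrinking a witness needs non-consequences to persist as well. The replay argument is symmetric in $W$ and $W'$, so it gives both statements at once.

## 9. Conclusions

The tractability frontier for outlier recognition on normal unary theories follows from a replay argument, a greedy entailment test and one reduction from 3SAT, all expressed in terms of runs. The same description of extensions gives the frontier for the other two detection problems on unary theories. The separate result of [ABP] on the expressive power of NU theories is not needed for these proofs and is not treated here.

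## References

Angiulli, F., Ben-Eliyahu-Zohary, R., Palopoli, L., 2008. Outlier detection using default reasoning. *Artificial Intelligence* 172, 1837–1872.

Angiulli, F., Ben-Eliyahu-Zohary, R., Palopoli, L., 2010. Outlier detection for simple default theories. *Artificial Intelligence* 174, 1247–1253.

[ABP] Angiulli, F., Ben-Eliyahu-Zohary, R., Palopoli, L., 2011. Outlier detection in default logics: the tractability/intractability frontier. arXiv:1109.4623.

Antoniou, G., Sperschneider, V., 1994. Operational concepts of nonmonotonic logics, part 1: Default logic. *Artificial Intelligence Review* 8, 3–16.

Ben-Eliyahu-Zohary, R., 2002. Yet some more complexity results for default logic. *Artificial Intelligence* 139, 1–20.

Cholewiński, P., 1995. Stratified default theories. In: *Computer Science Logic*, Springer, 456–470.

Garey, M.R., Johnson, D.S., 1979. *Computers and Intractability: A Guide to the Theory of NP-Completeness*. Freeman.

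Kautz, H.A., Selman, B., 1991. Hard problems for simple default logics. *Artificial Intelligence* 49, 243–279.

Reiter, R., 1980. A logic for default reasoning. *Artificial Intelligence* 13, 81–132.

Turner, H., 1996. Splitting a default theory. In: *Proceedings of AAAI-96*, 645–651.
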